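# Who wins while both players learn? The averaged pay-off of two learning automata in a zero-sum repeated game

Claude

*Autonomous unpublished manuscript*

Two antagonists who learn an unknown matrix game from their own random pay-offs both approach its value, but on the way one of them may collect an unbounded sum from the other. This paper studies which one does, and how much, in games with a unique saddle point. For the normalized Bush–Mosteller scheme, an almost sure expansion of the averaged pay-off is derived, with explicit constants. On an open set of design parameters its leading term is a law of heat conduction: each automaton has a 'temperature', and the pay-off flows from the hotter to the colder, whatever their step-size constants. The same method applies to the minimax-optimal bandit algorithm Tsallis-INF. There, if the saddle point is not pure, a player who learns slowly enough wins an amount of order $\sqrt n$, in logarithmic mean, against any given learning rate of the opponent.

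## 1. Introduction

In the learning automata approach to games (Bush and Mosteller 1955, Lakshmivarahan and Narendra 1982), a player observes only his or her own actions and pay-offs. Poznyak and Najim (2001) added a normalization and a regularization to the Bush–Mosteller scheme and took the averaged pay-off $\Phi_n$ as their criterion. They bounded its distance from the value $v$ through the distance of the strategies from a saddle point, which gives an estimate of about $n^{-1/6}$.

Sharper estimates are now available for other procedures. Following Cai *et al.* (2023), Fiegel *et al.* (2026) brought the duality gap of the current strategies down to $n^{-1/4}$, up to logarithms. For Tsallis-INF (Zimmert and Seldin 2021), regret bounds give $|E\Phi_n-v|=O(n^{-1/2})$, and Ito *et al.* (2025) refined their dependence on the game. None of these estimates determines the sign of $\Phi_n-v$.

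For antagonists the sign matters. In the model of Poznyak and Najim the players agree on the structure of the procedure, but each may modify its parameters. We therefore ask: *which player wins the accumulated sum $n(\Phi_n-v)$, and how do the parameters decide it?*

The closest work known to us is that of Sanders *et al.* (2012), who examined the long-run pay-off of two non-identical learners with constant parameters in matching pennies. Su and Vlatakis-Gkaragkounis (2026) studied the surplus of an optimizer who knows both the matrix and the learner's rule. Nowik and Zamir (2002) treated the speed of approach to the value as a game in itself, with one informed player. Balsubramani (2026) gave exact identities for the sum of the two regrets in self-play, whereas the pay-off depends on their difference.

Our setting has the following features.

**Assumption 1:** Neither player knows the game or observes the opponent's actions.

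**Assumption 2:** The pay-offs are bounded random variables whose laws do not change with time.

**Assumption 3:** The players use the same procedure with the same exponents of decay. Each chooses his or her own constants.

The contributions are as follows.

(i) A balance identity is derived which shows how the pay-off is shared between two learners (lemma 2).

(ii) The almost sure asymptotics of $\Phi_n-v$ are found for the normalized Bush–Mosteller scheme (theorem 2).

(iii) A corresponding law is proved for Tsallis-INF, without requiring the strategies to converge (theorem 3). It shows that the order $\sqrt n$ allowed by the regret bounds can be won by an uninformed opponent who merely lowers a learning rate.

The proofs use two borrowed ideas. One is the energy function of zero-sum learning (Hofbauer 1996, Mertikopoulos and Sandholm 2016, Bailey and Piliouras 2019). The other is the virial theorem of classical mechanics, of which equation (5) is an analogue.

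The problem is stated in §2 and reduced to the essential actions in §3. The procedures are described in §4 and analysed in §5. Open points are listed in §6.

## 2. Problem setting

Player $k=1,2$ has $N_k\ge2$ actions. Let $\mathcal F_{n-1}$ be the history before stage $n$. Write $E_n=E\{\cdot\mid\mathcal F_{n-1}\}$ and $\Delta a_n=a_{n+1}-a_n$.

At stage $n$ the actions $u_n^1,u_n^2$ are drawn independently from $\mathcal F_{n-1}$-measurable mixed strategies $p_n=(p_n^1,p_n^2)$. The second player then pays $\xi_n$ to the first.

**Assumption 4:** Given $\mathcal F_{n-1}$ and the actions $(i,j)$, the pay-off $\xi_n\in[0,1]$ has a law depending only on $(i,j)$, with mean $v_{ij}$.

**Assumption 5:** The matrix $V=[v_{ij}]$ has a unique saddle point $\pi=(\pi^1,\pi^2)$.

Assumption 5 holds for an open dense set of matrices (Bohnenblust *et al.* 1950).

**Definition 1:** The losses are $\ell_n^1=1-\xi_n$ and $\ell_n^2=\xi_n$. Let $E^k_{i,p}$ be the expectation when player $k$ uses action $i$ and the opponent plays according to $p$. The mean losses $L_i^k(p)=E^k_{i,p}\ell^k$ form the vectors
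$$L^1(p)=\mathbf 1-Vp^2,\qquad L^2(p)=V^{T}p^1 .$$

**Definition 2:** The expected pay-off is $V(p)=(p^1)^TVp^2$, the value is $v=V(\pi)$, and the averaged pay-off is
$$\Phi_n=\frac1n\sum_{t=1}^n\xi_t.\tag{1}$$

The problem is to find the leading term of $\Phi_n-v$.

Below, $c$ and $C$ are positive deterministic constants which may change from line to line. For random sequences, $O(\cdot)$, $o(\cdot)$ and 'eventually' are meant with probability one, with possibly random constants. We use two standard facts.

**(RS)** If $U_n,a_n\ge0$ are $\mathcal F_{n-1}$-measurable and $\sum(E_n\Delta U_n+a_n)^+<\infty$ almost surely, then $U_n$ converges and $\sum a_n<\infty$ almost surely (Robbins and Siegmund 1971).

**(LLN)** If $X_n$ is $\mathcal F_n$-measurable, $b_n\uparrow\infty$ is deterministic and $\sum E_nX_n^2/b_n^2<\infty$ almost surely, then $\sum_{t\le n}(X_t-E_tX_t)=o(b_n)$ (Hall and Heyde 1980, theorem 2.18).

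## 3. Equivalent reduced game

### 3.1. Essential actions

Let $B_k$ be the support of $\pi^k$. Put $v_1=1-v$, $v_2=v$ and $d^k=L^k(\pi)-v_k\mathbf 1$. Then $d^k_i=0$ on $B_k$. By strict complementarity (Bohnenblust *et al.* 1950), $d_i^k>0$ off $B_k$. The game is *completely mixed* if both supports are full.

Let $H_k$ be the space of vectors supported on $B_k$ with zero sum, and let $P_k$ be the orthogonal projector onto it. Define
$$A=P_1VP_2,\qquad x^k=P_k(p^k-\pi^k),\qquad w=\langle x^1,Ax^2\rangle,\qquad m=\sum_k\sum_{i\notin B_k}p^k(i).$$
A subscript $n$ means evaluation at $p_n$.

**Lemma 1:** *The map $A:H_2\to H_1$ is invertible, and*
$$P_1L^1(p)=-Ax^2+O(m),\qquad P_2L^2(p)=A^Tx^1+O(m),\tag{2}$$
$$V(p)-v=w+\langle d^2,p^2\rangle-\langle d^1,p^1\rangle+O(m\|p-\pi\|).\tag{3}$$

**Proof:** If $y\in H_2$ and $Ay=0$, then $Vy$ is constant on $B_1$. The constant equals $(\pi^1)^TVy=0$. Since $d^1_i>0$ off $B_1$, the strategy $\pi^2+\varepsilon y$ is optimal for small $\varepsilon$, so $y=0$. The same argument applies to $A^T$. Relations (2) and (3) follow by expanding about $\pi$, because $p^k-\pi^k=x^k+O(m)$. □

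### 3.2. Balance identity

Introduce the bilinear form and the constant
$$G(z^1,z^2)=\langle P_2z^2,A^{-1}P_1z^1\rangle,\qquad \kappa=G(\pi^1,\pi^2).\tag{4}$$

**Lemma 2:** *Let $x^k\in H_k$, $z^k\in R^{N_k}$, $\gamma_k,\delta_k>0$, $\lambda_k=\gamma_k\delta_k$ and $\varepsilon\ge0$. Put*
$$f^1=\gamma_1Ax^2-\varepsilon\lambda_1z^1,\qquad f^2=-\gamma_2A^Tx^1-\varepsilon\lambda_2z^2,$$
*and write $G=G(z^1,z^2)$ and $\dot G=G(f^1,z^2)+G(z^1,f^2)$. Then*
$$\dot G=\gamma_1\langle x^2,z^2\rangle-\gamma_2\langle x^1,z^1\rangle-\varepsilon(\lambda_1+\lambda_2)G,\tag{5}$$
$$(\lambda_1+\lambda_2)(w+\varepsilon^2\delta_1\delta_2G)=\frac{\lambda_2}{\gamma_1}\langle x^1,f^1\rangle-\frac{\lambda_1}{\gamma_2}\langle x^2,f^2\rangle-\varepsilon\delta_1\delta_2\dot G.\tag{6}$$

**Proof:** We have $G(Ax^2,z^2)=\langle x^2,z^2\rangle$ and $G(z^1,A^Tx^1)=\langle x^1,z^1\rangle$, which gives (5). The first two terms on the right of (6) add up to
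$$(\lambda_1+\lambda_2)w+\varepsilon\delta_1\delta_2\big(\gamma_1\langle x^2,z^2\rangle-\gamma_2\langle x^1,z^1\rangle\big).$$
Substituting (5) gives (6). □

In the applications $f^k$ is the mean motion of player $k$. The right-hand side of (6) then telescopes, up to second-order terms produced by the noise.

### 3.3. Regularization of the game

**Lemma 3:** *Fix $\delta,\delta_1,\delta_2>0$. For all large $n$ there is a deterministic pair of strategies $\bar p_n$ with $\|\bar p_n-\pi\|\le Cn^{-\delta}$ and $\|\Delta\bar p_n\|\le Cn^{-1-\delta}$ such that, for every pair $p$,*
$$\sum_k\langle p^k-\bar p_n^k,\;L^k(p)+\delta_kn^{-\delta}p^k\rangle\ge n^{-\delta}\sum_k\delta_k\|p^k-\bar p_n^k\|^2.\tag{7}$$

**Proof:** Consider the linear system $P_k(L^k(\bar p)+\varepsilon\delta_k\bar p^k)=0$ for $\bar p^k\in\pi^k+H_k$. At $\varepsilon=0$ it is non-singular by lemma 1, with solution $\pi$. The solution is therefore smooth in $\varepsilon$ near zero. Taking $\varepsilon=n^{-\delta}$ gives the two bounds.

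The vector $L^k(\bar p)+\varepsilon\delta_k\bar p^k$ is constant on $B_k$ and, for small $\varepsilon$, larger off $B_k$. Its product with $p^k-\bar p^k$ is thus non-negative. Finally, $\sum_k\langle p^k-\bar p^k,L^k(p)-L^k(\bar p)\rangle=0$, and (7) follows. □

## 4. Adaptive algorithms

### 4.1. The normalized Bush–Mosteller scheme

Let $e(i)$ be the $i$th unit vector. Starting from the uniform strategy, player $k$ uses
$$p_{n+1}^k=p_n^k+g_n^k\left[e(u_n^k)-p_n^k+\zeta_n^k\,\frac{\mathbf 1-N_ke(u_n^k)}{N_k-1}\right],\tag{8}$$
$$\zeta_n^k=\min\left\{1,\frac{\alpha_n^ky_n^k}{p_n^k(u_n^k)}\right\},\qquad y_n^k=\ell_n^k+\delta_kn^{-\delta}p_n^k(u_n^k)+\beta_n^k.\tag{9}$$
The design parameters are deterministic, with $\alpha_n^k>0$ and $g_n^k\in(0,1)$. For large $n$ they satisfy
$$\alpha_n^k=\tau_kn^{-\tau}\big(1+O(n^{-\delta})\big),\qquad 0\le\beta_n^k=O(n^{-\delta}),\qquad g_n^k=\frac{N_k-1}{N_k}\,\frac{\gamma_kn^{-\gamma}}{\alpha_n^k}.\tag{10}$$
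The exponents $\gamma,\tau,\delta$ are common to both players. The positive constants $\gamma_k,\tau_k,\delta_k$ belong to player $k$. We keep the notation $\lambda_k=\gamma_k\delta_k$.

Put $q_n^k(i)=E_n\{\min(p_n^k(i)/\alpha_n^k,\,y_n^k)\mid u_n^k=i\}$. Taking expectations in (8) gives
$$E_n\Delta p_n^k=-\gamma_kn^{-\gamma}\Big(I-\frac{\mathbf 1\mathbf 1^T}{N_k}\Big)q_n^k,\qquad q_n^k=L^k(p_n)+\delta_kn^{-\delta}p_n^k+\beta_n^k\mathbf 1-r_n^k.\tag{11}$$
Here $0\le r_n^k(i)\le C$, and $r_n^k(i)=0$ unless $p_n^k(i)\le Cn^{-\tau}$. Moreover,
$$\|\Delta p_n^k\|\le Cn^{\tau-\gamma},\qquad E_n\zeta_n^k\le Cn^{-\tau}.\tag{12}$$

**Remark:** This is the scheme of Poznyak and Najim (2001), with individual constants and one change: $\zeta_n^k$ is truncated at 1, which keeps (8) in the simplex. Some such safeguard is necessary. Without it $r_n^k=0$. If action $j$ strictly dominated action $i$, then (11) with $\gamma\le1$ would give $E\{p_n^k(i)-p_n^k(j)\}\to-\infty$, which is impossible for probabilities.

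### 4.2. Tsallis-INF

Let $R(p)=2\sum_i\sqrt{p(i)}$, and let $Q(z)$ maximize $\langle z,p\rangle+R(p)$ over the simplex. Player $k$ chooses a learning rate $\eta_k>0$ and uses
$$p_n^k=Q(z_n^k),\qquad z_n^k=-\frac{\eta_k}{\sqrt n}\sum_{t<n}\hat\ell_t^k,\qquad \hat\ell_t^k=\frac{\ell_t^k\,e(u_t^k)}{p_t^k(u_t^k)}.\tag{13}$$
The noise of this procedure will be measured by
$$\sigma_k(p)=\sum_i\sqrt{p^k(i)}\left(1-\frac{p^k(i)^{3/2}}{\sum_jp^k(j)^{3/2}}\right)E^k_{i,p}(\ell^k)^2\in[0,\sqrt{N_k}].\tag{14}$$

## 5. Convergence analysis

### 5.1. The pay-off of the Bush–Mosteller automata

Put $h=\gamma-2\tau$. Let $\theta=\min\{h,2\delta\}$ for a completely mixed game, and $\theta=\min\{h,2\delta,\tau\}$ otherwise.

**Theorem 1 — Convergence with probability one:** *Consider (8)–(10) under assumptions 4 and 5, and suppose the following.*

*(i) $\gamma-\tau>\frac12$ and $\tau\ge\delta>0$, with $\tau>\delta$ unless the game is completely mixed.*

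*(ii) Either (a) $\gamma+\delta<1$, or (b) $\gamma+\delta=1$, the game is completely mixed, $h>2\delta$ and $2\lambda_k>\delta$ for both $k$.*

*Then $\|p_n-\pi\|^2=O(n^{-\rho})$ for some $\rho$ with*
$$\max\{0,\theta+\gamma-1\}<\rho<2\delta.\tag{15}$$

**Proof:** The hypotheses give $\tau+\delta<\frac12<\gamma-\tau$. Hence $h>\delta$ and $\delta<\theta<\frac12$.

Choose $\rho'>\max\{0,\theta+\gamma-1\}$, smaller than $\theta-\delta$ in case (a) and smaller than $\min\{h-\delta,2\delta,2\lambda_1,2\lambda_2\}$ in case (b). Introduce
$$W_n=\sum_k\frac{\|p_n^k-\bar p_n^k\|^2}{2\gamma_k},\qquad \nu_n=n^{-\gamma-\delta}\ge\frac1n.$$
By (7), (11) and (12), for $n$ beyond a deterministic threshold,
$$E_n\Delta W_n\le\nu_n\Big[-2\min_k\lambda_k\,W_n+Cn^{-\delta}\sqrt{W_n}+Cn^{\delta-h}\Big]+n^{-\gamma}\sum_k\langle p_n^k-\bar p_n^k,r_n^k\rangle .$$
The last term is at most $C\nu_nn^{\delta-\tau}$. In a completely mixed game it is non-positive, since $r_n^k(i)>0$ then implies $p_n^k(i)<\bar p_n^k(i)$. Thus, for any $\lambda<2\min_k\lambda_k$,
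$$E_n\Delta W_n\le\nu_n(-\lambda W_n+Cn^{-\rho'}),\qquad (\Delta W_n)^2\le C\nu_nn^{-\rho'}(W_n+n^{-\rho'}).$$

Set $Y_n=1+n^{\rho'}W_n$, so that $Y_n\le Cn$. In case (a), $1/n=o(\nu_n)$. In case (b) we may take $\lambda>\rho'$. In both cases
$$E_n\Delta Y_n\le\nu_n(-cY_n+C),\qquad(\Delta Y_n)^2\le C\nu_nY_n.$$
For every integer $j\ge2$, Taylor's formula now gives $E_n\Delta(Y_n^j)\le\nu_n(-cY_n^j+C_j)$, whence $\sup_nEY_n^j<\infty$. By the Borel–Cantelli lemma, $Y_n=O(n^\varepsilon)$ for every $\varepsilon>0$. In view of lemma 3, any $\rho$ slightly below $\rho'$ will do. □

For $i\notin B_k$ define
$$\psi_i^k(s)=E^k_{i,\pi}\min\{s,\ell^k\},\qquad s\ge0.$$
This function is concave and non-decreasing. It vanishes at zero and equals $v_k+d_i^k$ for $s\ge1$. Hence the equation $\psi_i^k(s)=v_k$ has a unique root $s_i^k\in[0,1)$, and
$$(s-s_i^k)(\psi_i^k(s)-v_k)\ge d_i^k\min\{|s-s_i^k|,|s-s_i^k|^2\}.\tag{16}$$

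**Lemma 4:** *Under the conditions of theorem 1, for $i\notin B_k$,*
$$\sum_{t\le n}p_t^k(i)=\big(\tau_ks_i^k+o(1)\big)\frac{n^{1-\tau}}{1-\tau}.$$

**Proof:** Fix $k$ and let $b=\rho/2<\delta$. For $i\notin B_k$ put
$$X_n(i)=n^\tau p_n^k(i)/\tau_k-s_i^k,\qquad\Psi_n(i)=\psi_i^k\big(X_n(i)+s_i^k\big)-v_k .$$
By theorem 1, $q_n^k(i)-v_k$ is $O(n^{-b})$ on $B_k$ and equals $\Psi_n(i)+O(n^{-b})$ off $B_k$.

Let $M$ be the principal submatrix of $I-\mathbf 1\mathbf 1^T/N_k$ on the coordinates outside $B_k$. It is positive definite because $B_k$ is non-empty. The variation of $n^\tau$ contributes $O(n^{\tau-1})=n^{\tau-\gamma}O(n^{-\delta})$ to $\Delta X_n$. So (11) gives
$$E_n\Delta X_n=-\frac{\gamma_k}{\tau_k}n^{\tau-\gamma}\big[M\Psi_n+O(n^{-b})\big].$$
By (8) and (12), $E_n(\Delta p_n^k(i))^2\le Cn^{2\tau-2\gamma}(p_n^k(i)+n^{-\tau})$. Therefore
$$E_n\|\Delta X_n\|^2\le Cn^{\tau-\gamma}n^{-h}(1+\|X_n\|).$$

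Let $U_n=X_n^TM^{-1}X_n$ and $\chi_n=\min\{\|X_n\|,\|X_n\|^2\}$. Using (16) and $\|X_n\|\le1+\chi_n$, we obtain eventually
$$E_n\Delta U_n\le n^{\tau-\gamma}\big[-c\chi_n+O(n^{-b})\big].$$
Apply (RS) to $n^{\gamma-\tau-1+b/2}U_n$, in which the weight is decreasing. This yields $\sum n^{-1+b/2}\chi_n<\infty$. Since $\|X_n\|\le n^{b/2}\chi_n+n^{-b/2}$, the series $\sum\|X_n\|/n$ converges. Kronecker's lemma then gives $\sum_{t\le n}t^{-\tau}\|X_t\|=o(n^{1-\tau})$. □

Define the *temperature* $T_k$ and the *exploration cost* $\Lambda_k$ of player $k$ by
$$T_k=\Big(1-\frac1{N_k}\Big)^2\,\frac{1-\|\pi^k\|^2}{2\tau_k^2\delta_k},\qquad\Lambda_k=\tau_k\sum_{i\notin B_k}d_i^ks_i^k .$$

**Theorem 2 — Asymptotics of the averaged pay-off:** *Under the conditions of theorem 1, with probability one,*
$$\Phi_n-v=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\,\frac{T_2-T_1}{1-h}\,n^{-h}-\frac{\delta_1\delta_2\kappa}{1-2\delta}\,n^{-2\delta}+\frac{\Lambda_2-\Lambda_1}{1-\tau}\,n^{-\tau}+o(n^{-\theta}).\tag{17}$$
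*A term whose exponent exceeds $\theta$ is absorbed in the remainder.*

**Proof:** Use lemma 2 with $x^k=x_n^k$, $z^k=p_n^k$ and $\varepsilon=n^{-\delta}$. Eventually $r_n^k$ vanishes on $B_k$, so (2) and (11) give
$$E_n\Delta x_n^k=n^{-\gamma}\big[P_kf_n^k+O(m_n)\big].$$
Also $\Delta x_n^k=g_n^k[P_k(e(u_n^k)-p_n^k)+O(\zeta_n^k)]$, and
$$E_n\|P_k(e(u_n^k)-p_n^k)\|^2\to\sum_i\pi^k(i)\|e(i)-\pi^k\|^2=1-\|\pi^k\|^2.$$
Together with (10) and (12), this shows that
$$\tfrac12E_n\|\Delta x_n^k\|^2=\big(\gamma_k\lambda_kT_k+o(1)\big)n^{-\gamma-h}.$$

Introduce
$$F_n=\frac{\lambda_2}{2\gamma_1}\|x_n^1\|^2-\frac{\lambda_1}{2\gamma_2}\|x_n^2\|^2,\qquad G_n=G(p_n^1,p_n^2)\to\kappa.$$
Since $x_n^k\to0$, the preceding estimates yield
$$n^\gamma E_n\Delta F_n=\frac{\lambda_2}{\gamma_1}\langle x_n^1,f_n^1\rangle-\frac{\lambda_1}{\gamma_2}\langle x_n^2,f_n^2\rangle+\lambda_1\lambda_2(T_1-T_2)n^{-h}+o(n^{-h}+m_n),$$
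$$n^{\gamma}E_n\Delta G_n=\dot G_n+O(n^{-h}+m_n).$$
Identity (6) therefore becomes
$$\begin{aligned}(\lambda_1+\lambda_2)(w_n+\delta_1\delta_2\kappa n^{-2\delta})={}&\lambda_1\lambda_2(T_2-T_1)n^{-h}\\&+n^\gamma E_n\Delta F_n-\delta_1\delta_2n^{\gamma-\delta}E_n\Delta G_n+o(n^{-\theta}+m_n).\end{aligned}\tag{18}$$
We claim that each term in the second line sums to $o(n^{1-\theta})$. For the last term this holds because $\sum_{t\le n}m_t=O(n^{1-\theta})$ by lemma 4.

Since $F_n=O(n^{-\rho})$ and $G_n$ converges, summation by parts gives
$$\sum_{t\le n}t^\gamma\Delta F_t=O(n^{\gamma-\rho}),\qquad\sum_{t\le n}t^{\gamma-\delta}\Delta G_t=o(n^{\gamma-\delta}).$$
Both are $o(n^{1-\theta})$, by (15) and $\gamma-\delta\le1-2\delta\le1-\theta$.

It remains to pass from increments to their conditional means. By (12), the conditional second moments of $t^\gamma\Delta F_t$ and $t^{\gamma-\delta}\Delta G_t$ are $O(t^{2\tau-\rho})$ and $O(t^{2\tau-2\delta})$. Thus (LLN) applies with $b_n=n^{1-\theta}$, because
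$$2\tau-\rho+2\theta\le\gamma+\theta-\rho<1,\qquad2\tau-2\delta+2\theta\le2(\tau+\delta)<1 .$$
This proves the claim, and (18) determines $\sum_{t\le n}w_t$ up to $o(n^{1-\theta})$.

Finally, $\sum_{t\le n}(\xi_t-V(p_t))=o(n^{1-\theta})$ by (LLN), since $\theta<\frac12$. Relation (3) and lemma 4 now give (17). □

**Corollary 1:** *The following hold with probability one.*

*(i) Assume the conditions of theorem 1 and $h<\min\{2\delta,\tau\}$, as for $(\gamma,\tau,\delta)=(0.82,0.30,0.15)$. Then*
$$n^h(\Phi_n-v)\to\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\,\frac{T_2-T_1}{1-h}.$$

*(ii) Take the design $(\gamma,\tau,\delta)=(\frac56,\frac16,\frac16)$ recommended by Poznyak and Najim (2001), with $\lambda_k>\frac1{12}$. In a completely mixed game,*
$$n^{1/3}(\Phi_n-v)\to-\tfrac32\delta_1\delta_2\kappa .$$

**Proof:** In each case one term of (17) dominates. □

In case (i) the colder player wins a sum of order $n^{1-h}$. The step-size constants $\gamma_k$ affect the amount but not the winner. If $N_1=N_2$ and the constants coincide, the player with the larger $\|\pi^k\|$, that is, the more concentrated optimal strategy, wins.

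If $\pi$ is not pure, either player can become the colder one by raising $\delta_k$. Under the criterion of case (i), therefore, no agreement on the constants is self-enforcing.

In case (ii) the error is the square of the estimate $n^{-1/6}$. For example, $V=\mathrm{diag}(1,\frac12)$ has $\kappa=\frac2{27}$, and the limit is $-\delta_1\delta_2/9$.

### 5.2. The pay-off of Tsallis-INF

Here the transfer has order $\sqrt n$, the same as the chance fluctuations. The two are separated by the logarithmic mean
$$[a]_n=\frac1{\log n}\sum_{t\le n}\frac{a_t}t .$$
We write $a_t\simeq b_t$ if $[a-b]_n\to0$ with probability one.

**Theorem 3 — Sharing of the noise:** *Under assumptions 4 and 5, for any $\eta_1,\eta_2>0$, the procedure (13) satisfies*
$$\sqrt t\,(\Phi_t-v)\simeq\eta_2\sigma_2(p_t)-\eta_1\sigma_1(p_t).\tag{19}$$

In the language of regret bounds, the first player gains half the difference of the two 'stability' terms. The 'penalty' terms, which grow as the learning rates decrease, cancel.

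**Proof:** We omit $k$ when only one player is concerned.

*Step 1: one stage.* If $p=Q(z)$, then $p(i)^{-1/2}=\mu-z(i)\ge1$. The normalizing number $\mu$ is monotone in $z$ and commutes with the addition of constants, so it is Lipschitz in $z$. Hence so is each $\sqrt{p(i)}$. Put
$$K(z)=\langle z,p-\pi\rangle,\qquad\phi(z)=K(z)+R(p)-R(\pi)=\sum_i\frac{\big(\sqrt{p(i)}-\sqrt{\pi(i)}\big)^2}{\sqrt{p(i)}}.\tag{20}$$
It follows that
$$|K-\phi|\le C,\qquad\|Pz\|+\max_{i\in B}p(i)^{-1/2}\le C(1+\phi).\tag{21}$$
Differentiation gives $\nabla\phi=p-\pi$ and $\nabla^2\phi=\mathrm{diag}(\omega)-\omega\omega^T/\sum_i\omega_i$, where $\omega_i=2p(i)^{3/2}$. This Hessian is Lipschitz in $z$ and annihilates $\mathbf 1$. In particular,
$$0\le z^T\nabla^2\phi(z)z\le\sum_i\omega_i(\mu-z(i))^2=R(p)\le C.$$

Write $z_n'=z_n-\eta n^{-1/2}\hat\ell_n$. Then $z_{n+1}=(1-\varepsilon_n)z_n'$, where $\varepsilon_n=1-\sqrt{n/(n+1)}=\frac1{2n}+O(n^{-2})$. By the last bound,
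$$|\phi(z_{n+1})-\phi(z_n')+\varepsilon_nK(z_n')|\le Cn^{-2}.$$

If $u_n=i$, the move from $z_n$ to $z_n'$ lowers only coordinate $i$, by at most $\eta n^{-1/2}/p_n(i)$. The $i$th probability decreases along this move. Therefore
$$|\phi(z_n')-\phi(z_n)|\le\eta n^{-1/2}\big(1+\pi(i)/p_n(i)\big).$$
For the same reason, action $i$ contributes to the expected second-order Taylor remainder of $\phi$ an amount $\eta^2/n$ times a number in $[0,\sqrt{p_n(i)}]$.

If $p_n(i)\ge n^{-1/8}$, this number differs from the $i$th term of (14) by at most $Cn^{-1/4}$, since the Hessian is Lipschitz. Otherwise both are at most $n^{-1/16}$. Finally, $K$ is Lipschitz and $E_n\|z_n'-z_n\|\le Cn^{-1/2}$. Altogether,
$$\Big|E_n\Delta\phi_n^k+\frac{\eta_k}{\sqrt n}\langle p_n^k-\pi^k,L^k(p_n)\rangle-\frac{\eta_k^2\sigma_k(p_n)}n+\varepsilon_nK_n^k\Big|\le Cn^{-17/16},\tag{22}$$
and, by (21), $E_n(\Delta\phi_n^k)^2\le C(1+\phi_n^k)^2/n$. The products in (22) are
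$$\langle p^1-\pi^1,L^1\rangle=\langle d^2,p^2\rangle-(V(p)-v),\qquad\langle p^2-\pi^2,L^2\rangle=\langle d^1,p^1\rangle+(V(p)-v).\tag{23}$$

*Step 2: the Lyapunov function.* Let $W_n=1+\phi_n^1/\eta_1+\phi_n^2/\eta_2$. By (21)–(23),
$$E_n\Delta W_n\le-\frac{c\,m_n}{\sqrt n}-\frac{W_n}{4n}+\frac Cn,\qquad E_n(\Delta W_n)^2\le\frac{CW_n^2}n.$$
For $u\ge-1$ and $0<b<1$ we have $(1+u)^{1+b}\le1+(1+b)u+bu^2$. For sufficiently small $b$ this gives
$$E_n\Delta(W_n^{1+b})\le-\frac{c\,m_n}{\sqrt n}-\frac{cW_n^{1+b}}n+\frac Cn.$$
Apply (RS) to $W_n^{1+b}/(\log n)^{1+b/2}$. This sequence is bounded, and
$$\sum_{n\ge2}(\log n)^{-1-b/2}\big(W_n^{1+b}/n+m_n/\sqrt n\big)<\infty.$$
Consequently,
$$W_n=o(\log n),\qquad\sum_{n\ge2}\frac{W_n^2}{n\log^2n}<\infty,\qquad\sum_{t\le n}m_t=O(\sqrt n\log^2n).\tag{24}$$

*Step 3: the inessential actions.* Put $M_n^k=\sum_{t<n}(\hat\ell_t^k-L^k(p_t))$. For $j\in B_k$, (21) and (24) give $1/p_n^k(j)=O(\log^2n)$. Hence $M_n^k(j)=O(\sqrt n\log^2n)$ by (LLN).

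Since $P_kz_n^k=O(\log n)$, we obtain $\sum_{t<n}P_kL^k(p_t)=O(\sqrt n\log^2n)$. Lemma 1 and (24) then yield
$$\sum_{t<n}(p_t-\pi)=O(\sqrt n\log^2n).\tag{25}$$

Fix a player and an action $i\notin B$, and let $D_n=nd_i+M_n(i)+\sqrt n\log^3n$. For $j\in B$ we have $p_n(i)^{-1/2}-p_n(j)^{-1/2}=z_n(j)-z_n(i)$. With (25), this shows that
$$D_n=\sqrt n\,\big[\eta^{-1}p_n(i)^{-1/2}+\log^3n+O(\log^2n)\big].$$
So eventually $D_n\ge2$ and
$$cn/D_n^2\le p_n(i)\le Cn\log^6n/D_n^2.\tag{26}$$

Now $\Delta D_n\ge-1$, $E_n\Delta D_n\ge d_i$ and $E_n(\Delta D_n)^2\le C/p_n(i)\le CD_n^2/n$. Also
$$\frac1{D_{n+1}}\le\frac1{D_n}-\frac{\Delta D_n}{D_n^2}+\frac{2(\Delta D_n)^2}{D_n^3}.$$
For $U_n=n^{3/4}/\max\{D_n,1\}$ it follows that, eventually,
$$E_n\Delta U_n\le n^{3/4}\Big(-\frac{d_i}{D_n^2}+\frac C{nD_n}\Big)\le-\frac{d_in^{3/4}}{2D_n^2}+Cn^{-5/4}.$$
By (RS), $\sum n^{3/4}/\max\{D_n,1\}^2<\infty$. In view of (26),
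$$\sum_nm_n/\sqrt n<\infty.\tag{27}$$

*Step 4: the balance.* By (24) and (LLN), $\sum_{t\le n}E_t\Delta\phi_t^k=o(\log n)$. Put $a_t=\sqrt t\,(V(p_t)-v)$. Summing (22) and using (23) and (27), we get
$$a_t+\eta_1\sigma_1(p_t)\simeq\frac{K_t^1}{2\eta_1},\qquad-a_t+\eta_2\sigma_2(p_t)\simeq\frac{K_t^2}{2\eta_2}.\tag{28}$$

Let $G_n=G(z_n^1,z_n^2)=O(\log^2n)$. We have $\Delta(\sqrt n\,z_n^k)=-\eta_k\hat\ell_n^k$ and $\|P_k\hat\ell_n^k\|\le CW_n^2$. Hence $E_n(\Delta(nG_n))^2=O(n\log^6n)$. By (2), and by (5) with $\varepsilon=0$ and $\gamma_k=\eta_k$,
$$E_n\Delta(nG_n)=\sqrt n\,\big[\eta_1\langle x_n^2,z_n^2\rangle-\eta_2\langle x_n^1,z_n^1\rangle+O(m_n\log n)\big]+O(\log^4n).$$
Multiply by $n^{-3/2}$ and sum. The left-hand side is $o(\log n)$, by (LLN) and summation by parts. The error terms on the right are summable by (27). Thus
$$\eta_1\langle x_t^2,z_t^2\rangle\simeq\eta_2\langle x_t^1,z_t^1\rangle.$$

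The vector $p-\pi-x$ has zero sum, equals $p(i)$ off $B$, and is $O(m)$ on $B$. Since $z(i)=\mu-p(i)^{-1/2}$,
$$K_t^k-\langle x_t^k,z_t^k\rangle=O(\sqrt{m_t}+m_t\log t)\simeq0.$$
Here we used (27) and $\sqrt{m_t}/t\le m_t/\sqrt t+t^{-3/2}$. The right-hand sides in (28) are therefore equivalent, and so
$$2a_t\simeq\eta_2\sigma_2(p_t)-\eta_1\sigma_1(p_t),\qquad K_t^k\simeq\eta_k\big(\eta_1\sigma_1(p_t)+\eta_2\sigma_2(p_t)\big).\tag{29}$$

*Step 5: the realized pay-off.* Let $Z_n=\sum_{t\le n}t^{-1/2}(\xi_t-v)$ and $S_n=n(\Phi_n-v)$. By (LLN) and (29),
$$2Z_n=\sum_{t\le n}\frac{\eta_2\sigma_2(p_t)-\eta_1\sigma_1(p_t)}t+o(\log n).$$
The numerators are bounded, so summation by parts gives $S_n=\sum_{t\le n}\sqrt t\,(Z_t-Z_{t-1})=o(\sqrt n\log n)$. A second summation by parts gives
$$2Z_n=\frac{2S_n}{\sqrt n}+\sum_{t\le n}t^{-3/2}S_t+O(1).$$
Comparing the two expressions for $2Z_n$ proves (19). □

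**Corollary 2:** *Let $\Gamma_n$ be the logarithmic mean of $\sqrt t\,(\Phi_t-v)$ up to time $n$. The following hold with probability one.*

*(i) With $C$ depending only on $N_1$ and $N_2$,*
$$\limsup_n\big|\Gamma_n-\eta_2\sigma_2(\pi)+\eta_1\sigma_1(\pi)\big|\le C(\eta_1+\eta_2)^2.$$

*(ii) If $\pi$ is not pure, then for every $\eta_2>0$ there are $\eta_0,c>0$ such that $\liminf_n\Gamma_n\ge c$ for each $\eta_1\in(0,\eta_0)$. The symmetric statement holds for the second player.*

**Proof:** By (25), $p_t\simeq\pi$. As $R$ is concave and continuous, Jensen's inequality gives $\limsup_n[R(p^k)]_n\le R(\pi^k)$. From (20) and (29),
$$\limsup_n[\phi^k]_n\le\eta_k\big(\eta_1\sqrt{N_1}+\eta_2\sqrt{N_2}\big).\tag{30}$$
The function $\sigma_k$ is Lipschitz in the square roots of the probabilities, with a constant depending only on $N_1,N_2$. By (20), $|\sigma_k(p)-\sigma_k(\pi)|\le C(\phi^1+\phi^2)^{1/2}$. Statement (i) follows from (19), (30) and the Cauchy–Schwarz inequality.

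For (ii), let $\eta_1\le\eta_2$. By (30), the stages at which
$$\phi_t^1+\phi_t^2\le4\eta_2^2\big(\sqrt{N_1}+\sqrt{N_2}\big)$$
have lower logarithmic density at least $\frac12$. At these stages, (21) bounds the probabilities of all essential actions from below, independently of $\eta_1$.

By lemma 1, $|B_1|=|B_2|\ge2$ and $A\ne0$, so $v_{ij}>0$ for some $(i,j)\in B_1\times B_2$. Hence $\sigma_2(p_t)\ge\sigma_0>0$ at these stages, with $\sigma_0$ independent of $\eta_1$. Now (19) gives
$$\liminf_n\Gamma_n\ge\tfrac12\eta_2\sigma_0-\eta_1\sqrt{N_1},$$
which proves (ii). □

For matching pennies with pay-offs 0 and 1, every limit point of $\Gamma_n$ equals $(\eta_2-\eta_1)/\sqrt8+O((\eta_1+\eta_2)^2)$. This is so although the standard regret bound of the first player deteriorates without limit as $\eta_1\to0$.

## 6. Conclusion

The sum exchanged by two learning antagonists has a systematic part, which a balance identity determines. For the normalized Bush–Mosteller scheme it consists of a flow from the hotter automaton to the colder, a bias due to regularization, and a difference of exploration costs. For Tsallis-INF only the flow remains, and it favours a sufficiently slow learner.

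Games with several saddle points and players with different exponents have not been treated. For Tsallis-INF the constant is explicit only to first order in the learning rates, and we have not proved that $\Gamma_n$ converges.

## References

Bailey, J. P., and Piliouras, G., 2019, Multi-agent learning in network zero-sum games is a Hamiltonian system. *Proceedings of AAMAS 2019*.

Balsubramani, A., 2026, The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061.

Bohnenblust, H. F., Karlin, S., and Shapley, L. S., 1950, Solutions of discrete, two-person games. *Contributions to the Theory of Games*, Vol. I (Princeton University Press), pp. 51–72.

Bush, R. R., and Mosteller, F., 1955, *Stochastic Models for Learning* (New York: Wiley).

Cai, Y., Luo, H., Wei, C.-Y., and Zheng, W., 2023, Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738.

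Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V., 2026, Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

Hall, P., and Heyde, C. C., 1980, *Martingale Limit Theory and Its Application* (New York: Academic Press).

Hofbauer, J., 1996, Evolutionary dynamics for bimatrix games: a Hamiltonian system? *Journal of Mathematical Biology*, **34**, 675–688.

Ito, S., Luo, H., Tsuchiya, T., and Wu, Y., 2025, Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625.

Lakshmivarahan, S., and Narendra, K. S., 1982, Learning algorithms for two-person zero-sum stochastic games with incomplete information: a unified approach. *SIAM Journal on Control and Optimization*, **20**, 541–552.

Mertikopoulos, P., and Sandholm, W. H., 2016, Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, **41**, 1297–1324.

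Nowik, I., and Zamir, S., 2002, The game for the speed of convergence in repeated games of incomplete information. *International Journal of Game Theory*, **31**, 203–222.

Poznyak, A. S., and Najim, K., 2001, Bush–Mosteller learning for a zero-sum repeated game with random pay-offs. *International Journal of Systems Science*, **32**, 1251–1260.

Robbins, H., and Siegmund, D., 1971, A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics* (New York: Academic Press), pp. 233–257.

Sanders, J. B. T., Galla, T., and Shapiro, J. L., 2012, Effects of noise on convergent game learning dynamics. *Journal of Physics* A, **45**, 105001; arXiv:1109.4853.

Su, Y., and Vlatakis-Gkaragkounis, E.-V., 2026, Noise shapes the surplus: strategic play against no-regret learners. arXiv:2610.36621.

Zimmert, J., and Seldin, Y., 2021, Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, **22**(28), 1–49.
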